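\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}_{\star}}
\newcommand{\Rad}{\mathcal{R}_{\Cs}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Scalar View of the Rademacher Bound\\ for Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kloft, R\"uckert and Bartlett bounded the Rademacher complexity of multiple kernel learning under block-norm and elastic net regularization. Their proof rests on a martingale concentration argument. In this paper we give a short, self-contained proof of their theorem that needs neither martingales nor concentration inequalities. One termwise inequality replaces every kernel by the constant kernel $1$, and what remains is a calculation with a sum of random signs. The proof also sharpens the result: for $M\ge2$ kernels, the factor $\sqrt{2\ln M}+1$ drops to $\sqrt{2\ln(2M)}$.
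\end{abstract}

\section{Introduction}

A learner that may combine many kernels has many opportunities to overfit. For \emph{multiple kernel learning} (MKL) with a sparse regularizer the price is small, since the Rademacher complexity grows only like $\sqrt{\ln M}$ with the number $M$ of kernels. Kloft, R\"uckert and Bartlett \cite[Theorem 2]{KloRueBar10} proved a bound of this kind that covers all block norms as well as the elastic net. The difficulty lies in estimating the expected maximum of the norms of $M$ Rademacher sums in Hilbert spaces. Earlier work treats such norms in three ways:
\begin{itemize}
\item[(I)] One centers each norm and shows that it is concentrated. In \cite{KloRueBar10} this is done with a Doob martingale and Hoeffding's lemma. The shortest version we know \cite{HusShaMar11} quotes this step in the form of McDiarmid's inequality. Related arguments appear in \cite{MauPon12,MauPonRom14} and, recently, in \cite{CheGenKapKor26}.
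\item[(II)] One estimates a single high moment of each norm and then tunes its order. Cortes, Mohri and Rostamizadeh \cite{CorMohRos10} expand the moment and bound the resulting multinomial coefficients, while \cite{KloBla11} quotes the Khintchine--Kahane inequality. These papers obtain a leading term of at least $\sqrt{e\ln M}$, whereas the theorem of \cite{KloRueBar10} requires $\sqrt{2\ln M}$.
\item[(III)] One adds the summands one at a time and controls each increment through the smoothness of the norm. This underlies the strong convexity bounds of \cite{KakShaTew09} and the martingale inequalities of Pinelis \cite{Pin94}.
\end{itemize}
For one-dimensional feature maps none of this is necessary, because the one-line calculation behind Massart's finite class lemma \cite{Mas00} already gives the answer.

In this paper, we show that the same calculation is enough for arbitrary kernels. The even moments of each norm are polynomials in the kernel entries with nonnegative coefficients, so they are largest when all entries equal $1$. We never have to evaluate these moments: summing them into a hyperbolic cosine gives the closed form $(\cosh s)^n$.

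The ingredients are known. Expanding an even moment and bounding it term by term is the classical opening of the proof of Khintchine's inequality. It was applied to kernels in \cite{CorMohRos10}, which is the work closest to ours, and a comparison with scalar moments is used for vector-valued martingales in \cite{JusSil26}. The idea of taking the hyperbolic cosine of a norm comes from \cite{PinSak86,Pin94}, and the treatment of the maximum is that of \cite{Mas00,KloRueBar10}. Our contribution is the observation that together they prove the full theorem, without the main technical step of any of (I)--(III).

\section{Block-Norm Regularized MKL}

In this section we fix the setting, which is that of \cite{KloRueBar10}. For $m=1,\ldots,M$ let $\Phi_m$ map an input space $\mathcal X$ into a real Hilbert space $\mathcal H_m$, and let $k_m(x,x')=\langle\Phi_m(x),\Phi_m(x')\rangle$ be its kernel. Fix $p,q\ge1$ and $C_1,C_2\ge0$ with $C_1+C_2=1$. For $a\in\R^M$ put
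\[
\|a\|_O:=C_1\|a\|_p+C_2\|a\|_q,
\qquad\text{and let}\qquad
D:=C_1M^{\frac1p}+C_2M^{\frac1q}.
\]
The classifiers under consideration form the class
\[
\Cs:=\left\{x\mapsto\sum_{m=1}^M\langle w_m,\Phi_m(x)\rangle ~\middle|~ w_m\in\mathcal H_m,~ \big\|(\|w_1\|,\ldots,\|w_M\|)\big\|_O\le1\right\}.
\]
The choice $C_2=0$ gives the $\ell_p$ block norm, and $p=1$, $q=2$ gives the elastic net. Let $x_1,\ldots,x_n$ be a random sample, and let $\sigma_1,\ldots,\sigma_n$ be uniform random signs, independent of each other and of the sample. The \emph{Rademacher complexity} of the class is
\[
\Rad:=\E\left[\sup_{c\in\Cs}\frac1n\sum_{i=1}^n\sigma_ic(x_i)\right].
\]
See \cite{BarMen02} for the generalization bounds that it provides.

\section{Theoretical Results}

In this section we state and prove the bound, and then compare the argument with the earlier ones.

\subsection{The Rademacher Bound}

\begin{theorem}\label{MainTheorem}
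Suppose that $k_m(x,x)\le1$ for every $x\in\mathcal X$ and every $m$. Then
\begin{align}
\Rad&\le\frac MD\left(\sqrt{\frac{2\ln M}{n}}+\sqrt{\frac1n}\right).\label{General}
\end{align}
If $p,q\ge2$, then
\begin{align}
\Rad&\le\frac MD\sqrt{\frac1n}.\label{Special}
\end{align}
Moreover, for all $p,q\ge1$,
\begin{align}
\Rad&\le\frac MD\sqrt{\frac{2\ln(2M)}{n}}.\label{Sharper}
\end{align}
\end{theorem}
Inequalities \eqref{General} and \eqref{Special} are exactly Theorem 2 of \cite{KloRueBar10}. Inequality \eqref{Sharper} is strictly stronger than \eqref{General} whenever $M\ge2$. For the $\ell_1$ block norm we have $D=M$, and \eqref{Sharper} is then the same bound that Massart's lemma gives for $M$ scalar features. Apart from Jensen's inequality, the proof uses only the Cauchy--Schwarz and power mean inequalities.

\medskip
\begin{proof}
We prove the bounds for every fixed sample, so from now on $\E$ is the average over the $2^n$ sign vectors. Define
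\[
Y_m:=\left\|\sum_{i=1}^n\sigma_i\Phi_m(x_i)\right\|,\qquad T:=\sum_{i=1}^n\sigma_i .
\]

We first remove the classifier, as in \cite{KloRueBar10}. Let $c\in\Cs$ have weights $w_m$ and put $a_m:=\|w_m\|$. The power mean $M^{-1/t}\|a\|_t$ is nondecreasing in $t$, so
\begin{align}
D\,M^{-1/t}\|a\|_t\le\|a\|_O\le1\qquad\text{for }1\le t\le\min(p,q).\label{PowerMean}
\end{align}
Taking $t=1$ and $t=2$ and using Cauchy--Schwarz, we get
\begin{align}
\sum_{i=1}^n\sigma_ic(x_i)\le\sum_{m=1}^Ma_mY_m\le
\begin{cases}
\frac MD\,\max_mY_m&\text{for all }p,q\ge1,\\[1ex]
\frac{\sqrt M}{D}\left(\sum_mY_m^2\right)^{1/2}&\text{if }p,q\ge2.
\end{cases}\label{Reduction}
\end{align}

Next we remove the kernels. We have $Y_m^2=\sum_{i,j}\sigma_i\sigma_jk_m(x_i,x_j)$, where $|k_m(x_i,x_j)|\le1$ by Cauchy--Schwarz. Any product of the $\sigma_i$ has expectation $0$ or $1$. Hence, for every integer $r\ge1$,
\begin{align}
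\E\big[Y_m^{2r}\big]
&=\sum_{i_1,\ldots,i_{2r}=1}^n\E[\sigma_{i_1}\cdots\sigma_{i_{2r}}]\prod_{l=1}^rk_m(x_{i_{2l-1}},x_{i_{2l}})\notag\\
&\le\sum_{i_1,\ldots,i_{2r}=1}^n\E[\sigma_{i_1}\cdots\sigma_{i_{2r}}]=\E\big[T^{2r}\big].\label{Comparison}
\end{align}
The case $r=1$ reads $\E[Y_m^2]\le n$. By Jensen's inequality $\E[(\sum_mY_m^2)^{1/2}]\le\sqrt{Mn}$, and \eqref{Reduction} gives \eqref{Special}.

Now let $s>0$. Since $\cosh y=\sum_{r\ge0}y^{2r}/(2r)!$, summing \eqref{Comparison} with weights $s^{2r}/(2r)!$ yields
\begin{align}
\E[\cosh(sY_m)]\le\E[\cosh(sT)]=(\cosh s)^n\le e^{ns^2/2}.\label{Cosh}
\end{align}
Here the equality holds because $\E[e^{\pm sT}]=(\cosh s)^n$ by independence, and the last step holds because $(2r)!\ge2^rr!$. Jensen's inequality and $e^y\le2\cosh y$ then give
\[
e^{s\E[\max_mY_m]}\le\sum_{m=1}^M\E\big[e^{sY_m}\big]\le2Me^{ns^2/2}.
\]
With $s=\sqrt{2\ln(2M)/n}$ this says $\E[\max_mY_m]\le\sqrt{2n\ln(2M)}$, and \eqref{Reduction} gives \eqref{Sharper}.

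Finally, for $M\ge2$ inequality \eqref{General} follows from \eqref{Sharper}, because $2\ln M>1$ and so $2\ln(2M)<2\ln M+2<(\sqrt{2\ln M}+1)^2$. For $M=1$ neither $\Cs$ nor $D$ depends on $p$ and $q$, so \eqref{General} is the same statement as \eqref{Special}.
\end{proof}

\subsection{Comparison with Earlier Proofs}

A proof of type (I) shares with ours the reduction \eqref{Reduction} and the passage from exponential moments to the maximum. To obtain an exponential moment, however, it must center $Y_m$, decompose it into martingale differences, bound their conditional ranges, apply Hoeffding's lemma to each, and peel them off by repeated conditioning. The mean is then estimated separately and added back. Quoting McDiarmid's inequality moves the martingale steps into the quoted result. In our proof all of this is replaced by \eqref{Comparison} and \eqref{Cosh}, which are proved in full above.

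The proof of type (II) in \cite{CorMohRos10} starts with the expansion in \eqref{Comparison}. Its main work comes afterwards, in estimating multinomial coefficients and choosing an integer $r$ near $\ln M$. Summing over all $r$ makes both steps unnecessary and gives the better constant. A proof of type (III) can reach an estimate like \eqref{Cosh}, as in \cite{Pin94}, but it does so through a second-order differential inequality and a supermartingale. Those tools handle dependent summands and non-Euclidean norms, and neither occurs in $Y_m$.

\subsection{Variants and Tightness}

The following remarks are not needed for Theorem \ref{MainTheorem}. First, the normalization can be dropped. Fix $m$, let $K_m$ be the matrix $(k_m(x_i,x_j))_{i,j}$ and put $b_i:=\sqrt{k_m(x_i,x_i)}$. Since $|k_m(x_i,x_j)|\le b_ib_j$, inequality \eqref{Comparison} holds with $\sum_i\sigma_ib_i$ in place of $T$. Then \eqref{Cosh} becomes $\E[\cosh(sY_m)]\le\prod_i\cosh(sb_i)\le e^{s^2\tr(K_m)/2}$. Optimizing $s$ as before bounds the complexity on the fixed sample by
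\[
\frac{M}{Dn}\sqrt{2\ln(2M)\max_m\tr(K_m)}.
\]

Second, for normalized kernels the logarithm disappears as soon as $p,q\ge\frac43$. Indeed, \eqref{PowerMean} with $t=\frac43$ and H\"older's inequality give $\sum_ma_mY_m\le\frac{M^{3/4}}{D}(\sum_mY_m^4)^{1/4}$, while \eqref{Comparison} gives $\E[Y_m^4]\le\E[T^4]=3n^2-2n$. Hence $\Rad\le3^{1/4}M/(D\sqrt n)$. For $p=q=\frac43$ this is the rate $M^{1/4}/\sqrt n$ of \cite{CorMohRos10}.

Third, a standard example shows that the constant $\sqrt2$ in \eqref{Sharper} cannot be lowered. Take $p=q=1$, draw the sample i.i.d.\ uniformly from $\{-1,1\}^M$, and let $\Phi_m$ be the $m$-th coordinate. Then $n\Rad=\E[\max_mY_m]$, and the $Y_m$ are independent copies of $|T|$. By the central limit theorem and the boundedness of second moments, $\sqrt n\,\Rad\to\E[\max_m|g_m|]$ as $n\to\infty$, where the $g_m$ are independent standard Gaussians. It is classical that this limit equals $(1+o(1))\sqrt{2\ln M}$ as $M\to\infty$.

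\section{Conclusion}

We proved the Rademacher bound of Kloft, R\"uckert and Bartlett for its whole range of parameters, with a slightly better logarithmic factor. The constant kernel maximizes all even moments at once, so the bound reduces to the moment generating function of a sum of signs. Like the theorem itself, this comparison ignores the spectra of the kernel matrices. For bounds that profit from a small largest eigenvalue, such as those of \cite{MauPonRom14}, a finer argument is still needed.

\small
\begin{thebibliography}{99}

\bibitem{BarMen02}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem{CheGenKapKor26}
A.~Chen, C.~Gentile, H.~Kaplan, and T.~Koren.
Supervised learning with hidden correspondences.
arXiv:2612.02241, 2026.

\bibitem{CorMohRos10}
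C.~Cortes, M.~Mohri, and A.~Rostamizadeh.
Generalization bounds for learning kernels.
In \emph{Proceedings of ICML}, 2010. Earlier version: arXiv:0912.3309.

\bibitem{HusShaMar11}
Z.~Hussain, J.~Shawe-Taylor, and M.~Marchand.
A note on improved loss bounds for multiple kernel learning.
arXiv:1106.6258.

\bibitem{JusSil26}
T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis.
Concentration inequalities for vector-valued martingales.
arXiv:2610.31449, 2026.

\bibitem{KakShaTew09}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Regularization techniques for learning with matrices.
arXiv:0910.0610.

\bibitem{KloBla11}
M.~Kloft and G.~Blanchard.
The local Rademacher complexity of $\ell_p$-norm multiple kernel learning.
arXiv:1103.0790, 2011.

\bibitem{KloRueBar10}
M.~Kloft, U.~R\"uckert, and P.~L. Bartlett.
A unifying view of multiple kernel learning.
arXiv:1005.0437, 2010.

\bibitem{Mas00}
P.~Massart.
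Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9(2):245--303, 2000.

\bibitem{MauPon12}
A.~Maurer and M.~Pontil.
Structured sparsity and generalization.
\emph{Journal of Machine Learning Research}, 13:671--690, 2012.

\bibitem{MauPonRom14}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes.
An inequality with applications to structured sparsity and multitask dictionary learning.
In \emph{Proceedings of COLT}, 2014. arXiv:1402.1864.

\bibitem{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706, 1994. arXiv:1208.2200.

\bibitem{PinSak86}
I.~Pinelis and A.~I. Sakhanenko.
Remarks on inequalities for large deviation probabilities.
\emph{Theory of Probability and Its Applications}, 30(1):143--148, 1986.

\end{thebibliography}

\end{document}
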